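# The Learning Capacity of Arbitrary Data Streams in Edge Federated Learning, and Its Budget-Aware Online Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge devices receive training data at irregular rates, hold them briefly, and pay for every aggregation. We determine, up to logarithmic factors, how accurately they can learn under every arrival pattern. Cover the training rounds by pieces of two kinds. A run of consecutive rounds costs the square root of its total data volume, and a single round may instead be charged the square root of its largest per-device volume. If Λ is the cost of the cheapest cover, then the minimax excess loss for convex G-Lipschitz losses on a ball of radius D is Θ̃(GD/Λ). The lower bound allows advance knowledge of the arrivals and unrestricted exchange of oracle answers. One online algorithm attains the upper bound on all patterns at once, without storing any sample. Under arbitrary aggregation prices, it yields a controller that spends at most (1+δ)B and reaches loss ε no later than any clairvoyant plan with budget B can reach a loss smaller by a polylogarithmic factor.**

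***Index Terms*—Federated Learning, Streaming Data, Budget, Minimax Rate.**

## I. Introduction

In federated learning on streaming data, devices train on samples as they arrive, and a rented edge server occasionally aggregates the results. Jin et al. [1] posed the problem of controlling this process online, under unpredictable arrivals, a cap on device load, and a long-term budget. Their formulation rests on a sufficient condition for convergence. Behind it lies a more basic question: *given the arrivals and the aggregations, what loss can be reached at all?* Three obstacles stand in the way of an answer.

First, samples are not equally valuable. Their value depends on how they are spread over devices and over time. Merely reordering the epochs can change the best achievable loss by a polynomial factor.

Second, different patterns favor different methods. Many devices with little data favor large mini-batches, while a single busy device favors sequential updates. An irregular stream can mix both regimes at many time scales.

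Third, the controller must buy aggregations without knowing future volumes or prices.

Known results do not resolve these issues. Tight bounds for intermittent communication assume regular arrivals [6], [7]. The lower bounds for general computation graphs depend only on depth and size [5], and can be polynomially loose here. Results for arbitrary worker speeds treat communication as free [8].

We first define the *capacity* Λ of an arrival pattern through a covering problem. We prove that no protocol achieves a loss below GD/Λ, up to a logarithmic factor.

We then show that this limit is attainable. Our main tool is an accelerated method with loss O(GD/T) whose batch sizes s₁, s₂, … satisfy Σ√sⱼ = O(T log²T). The same sum is of order T² for stochastic gradient descent (SGD) and T^{3/2} for accelerated mini-batch descent. A greedy scheduler completes any batch sequence on any pattern whose capacity exceeds 6Σ√sⱼ. One fixed sequence is therefore nearly optimal for all patterns (Theorem 1).

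Finally, we handle arbitrary prices under a budget (Theorem 2) and extend the analysis to smooth losses (Theorem 3).

## II. Motivation, Modeling, and Formulation

### A. Background and Motivation

Consider R cycles with N = R⁶ devices. Each cycle has one *crowded* epoch, in which every device receives one sample. It is followed by R² *quiet* epochs, in each of which the whole network receives one sample. Every epoch ends with an aggregation, and G = D = 1.

Accelerated mini-batch descent on smoothed losses, with T steps of batch size s, guarantees a loss of order 1/T + 1/√(sT). Here T ≤ R + R³/s, so no choice of s brings this guarantee below order R^{-3/2}. Lower bounds based on depth and size [5] give only R⁻³.

Our results show that the true rate is R⁻², up to logarithms. If the crowded epochs are moved to the front, no protocol does substantially better than R^{-3/2}.

### B. System Settings and Models

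**Learning Task:** Let X = {x ∈ ℝᵈ : ‖x‖ ≤ D}. Each sample ξ defines a convex G-Lipschitz loss f(·;ξ) on ℝᵈ. All samples are i.i.d. Let F(x) = E f(x;ξ), and let x\* minimize F over X. The *error* of an output x̂ ∈ X is E F(x̂) − F(x\*).

**Arrivals and Prices:** In epoch t, device i ∈ {1,…,N} receives n_{it} ≥ 0 samples. An aggregation at the end of the epoch costs r_t ≥ 0, the price of the cheapest edge. Volumes and prices are arbitrary, but are fixed independently of the sample values. An online controller learns them at the end of epoch t, before deciding whether to aggregate. For a set I of epochs, define

$$m(I)=\sum_i\sum_{t\in I}n_{it},\qquad c(I)=\max_i\sum_{t\in I}n_{it}.$$

**Local Updates:** A device accesses its own samples only through an oracle. Given a sample ξ, a point x ∈ ℝᵈ and L ∈ (0,∞], the oracle returns the proximal point

$$y=\arg\min_{y'\in X}\Big\{f(y';\xi)+\tfrac L2\|y'-x\|^2\Big\},$$

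together with f(y;ξ) and ∂f(y;ξ). For L = ∞, y is the projection of x onto X, so ordinary subgradient calls are included. Our results also hold with subgradient calls alone, at a higher load (Lemma 3).

**Aggregations:** A *plan* is a finite set 𝒯 = {t₁ < t₂ < ⋯} of epochs that end with an aggregation. Its *rounds* are the intervals (t_{a−1}, t_a], with t₀ = 0. Within a round, devices query their samples adaptively but do not exchange the answers. At the aggregation they may share everything they have computed. The samples of that round are then dropped, as in [1]. The output is produced after the last aggregation.

A protocol may be randomized and may know the arrivals and the plan in advance. Its number of oracle calls may be any polynomial in d, with coefficients depending on the arrivals. Let ε\*(𝒯) be the infimum, over protocols, of the worst-case error over all dimensions and instances.

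### C. Problem Formulation and Algorithmic Challenges

**Capacity:** A *pooled piece* is a union I of consecutive rounds, and costs √m(I). A *local piece* is a single round I, and costs √c(I). Define

$$\Lambda(\mathcal T)=\text{the least total cost of pieces that cover all rounds of }\mathcal T. \tag{1}$$

**Lemma 1.** *(i) The minimum in (1) is attained by a partition. It equals the maximum of Σp_a over weights p_a ≥ 0 on the rounds such that the weight of every piece is at most its cost.*

*(ii) Λ(𝒯 ∪ 𝒯′) ≤ Λ(𝒯) + Λ(𝒯′).*

*Proof.* See Appendix A. □

**Control Problem:** For a target ε and a budget B, the offline problem is to finish as early as possible:

$$\min_{\mathcal T}\ \max\mathcal T\qquad\text{s.t.}\quad\sum_{t\in\mathcal T}r_t\le B,\qquad \varepsilon^*(\mathcal T)\le\varepsilon .$$

Denote its value by τ\*(ε,B), which is ∞ if no plan is feasible. This benchmark knows all volumes and prices, and uses the best protocol for its plan.

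**Algorithmic Goal:** We seek to replace the implicit constraint on ε\* by an explicit one on Λ, and to compete with τ\* online. The difficulty is that the learner must fix its batch sizes before it knows which regime the stream is in.

## III. Online Algorithm Design

### A. Problem Decomposition

We separate learning from scheduling. A *job of size s* averages a vector-valued function over at least s fresh samples. The function may depend on the results of earlier jobs. A *learner* is a sequence of jobs with predetermined sizes s₁, s₂, …. Its *weight* is

$$W=\sum_j\sqrt{s_j}.$$

Algorithm 1 is an accurate learner of small weight. Algorithm 2 runs any learner on the network, and Algorithm 3 manages the budget.

### B. Control of Local Model Updates

Fix an integer K ≥ 1 and set

$$L=\frac{2^KG}{4D},\qquad \beta=\frac1{10K},\qquad b_k=400K^24^k .$$

Following [11], we work with the Moreau envelopes

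$$\varphi(x;\xi)=\min_{y\in X}\Big\{f(y;\xi)+\tfrac L2\|y-x\|^2\Big\},\qquad \Phi(x)=E\,\varphi(x;\xi).$$

One oracle call gives ∇φ(x;ξ) = L(x − y). Let Grad(x,s) be the job of size s that averages ∇φ(x;ξ). Let Diff(y,x,s) be the job of size s that averages ∇φ(y;ξ) − ∇φ(x;ξ). A *state* is a triple S = (A,x,z) with A > 0 and x, z ∈ X.

**Algorithm 1: Multiscale Learner**

1. Set S = (1/(16L), 0, 0).
2. For stages j = 1,…,K, set α = 2ʲ/(16L) and S ← Descend(j, S, Grad(x,bⱼ)).
3. Output the component x of S.

*Descend(0, S, g):*

1. Set y = (Ax + αz)/(A + α) and ĝ = g + Diff(y,x,1).
2. Let z′ be the projection of z − αĝ onto X.
3. Return (A + α, (Ax + αz′)/(A + α), z′).

*Descend(k, S, g), for k ≥ 1:*

1. Set S₁ = (A₁,x₁,z₁) = Descend(k−1, S, g).
2. Set g₁ = g + Diff(x₁,x,b_k).
3. Set S₂ = (A₂,x₂,z₂) = Descend(k−1, S₁, g₁).
4. Return the state S′ defined by

$$(A',\,A'x',\,z')=\beta\,(A,\,Ax,\,z)+(1-\beta)\,(A_2,\,A_2x_2,\,z_2). \tag{2}$$

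Up to a common factor, the batch sizes in step 2 follow the sequence 1, 4, 1, 16, 1, 4, 1, 64, …. The noise of a large batch persists for many steps, and acceleration amplifies such noise. Step (2) counters this by undoing a small fraction of the progress at every scale. The resulting gain from convexity absorbs the noise at that scale, and all scales together lose at most a tenth of the progress.

### C. Control of Global Model Aggregation

The scheduler takes a threshold θ ≥ 0 and a rule that marks some epochs as *admissible*. It works in *phases*, each ending with an aggregation.

**Algorithm 2: Scheduler, One Phase**

1. Let j be the first unfinished job. Every device starts from the common state and runs jobs j, j+1, … on its own samples as they arrive.
2. Let m and c be the total and the largest per-device sample count since the phase began. At the end of an admissible epoch, aggregate if m ≥ sⱼ and c ≥ θ².
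3. At the aggregation, if c ≥ sⱼ, adopt all jobs completed by the lowest-numbered device with c samples. Otherwise, complete job j by pooling all partial sums. Discard all other work.

A device makes at most two oracle calls per sample. It stores O(K) vectors and no samples.

**Algorithm 3: Budget-Aware Controller**

The inputs are ε ∈ (0,GD], B > 0 and δ ∈ (0,1].

1. Set K = ⌈log₂(5GD/ε)⌉, and let W be the weight of Algorithm 1. Let H ≥ 0 be the least integer with δ2ᴴ ≥ 2W(H+1).
2. On the same samples, run copies h = 0,…,H of Algorithm 2, each executing Algorithm 1. Copy h admits the epochs with r_t ≤ B2⁻ʰ and uses θ_h = 2W(H+1)/(δ2ʰ).
3. Stop when the first copy finishes, breaking ties by index, and return its output.

## IV. Theoretical Analysis

We analyze the learner and the scheduler, prove the lower bound, and then combine them.

For a function Ψ, define the potential

$$U_\Psi(S)=A\big(\Psi(x)-\Psi(x^*)\big)+\tfrac12\|z-x^*\|^2 .$$

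Let V(x,y) = E‖∇φ(x;ξ) − ∇φ(y;ξ)‖². A call S′ = Descend(k,S,g) increases A by exactly a_k = α(2−2β)ᵏ. For such a call, put

$$\bar z=\frac{A'x'-Ax}{a_k},\qquad \Gamma=\|z'-z\|^2+\|\bar z-z\|^2+4\alpha^2V(x,x').$$

**Lemma 2.** *Fix g and a state S with A ≥ 4Lα². Let Ψ be Φ plus the linear function that makes ∇Ψ(x) = g. Then S′ = Descend(k,S,g) satisfies*

$$E\big[U_\Psi(S')+\tfrac\beta2\Gamma\big]\le U_\Psi(S).$$

*Proof.* See Appendix B. □

**Lemma 3.** *Algorithm 1 has error at most 5GD/2ᴷ and weight at most 82K²2ᴷ. The error bound remains valid if each proximal call is replaced by O(K²4ᴷ) subgradient calls.*

*Proof.* See Appendix C, which uses Lemma 2. □

**Lemma 4.** *Run Algorithm 2 on a learner of weight W.*

*(i) The adopted jobs form a valid execution of the learner.*

*(ii) If θ > 0, at most 2W/θ aggregations leave the learner unfinished.*

*(iii) Let 𝒯 be any plan of admissible epochs. If the learner is unfinished after epoch max 𝒯, then Λ(𝒯) ≤ 6W + θ|𝒯|. If also θ ≤ 1, then Λ(𝒯) ≤ 6W.*

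*Proof.* See Appendix D. □

**Lemma 5.** *For every plan 𝒯 and every λ ≥ max{1, Λ(𝒯)},*

$$\varepsilon^*(\mathcal T)\ge\frac{GD}{32\,\lambda\log_2(4N\lambda)} .$$

*This holds even for nonnegative losses that all vanish at x\*.*

*Proof.* See Appendix E. □

**Theorem 1.** *For every arrival pattern and every plan with Λ = Λ(𝒯) ≥ 1,*

$$\frac{GD}{32\,\Lambda\log_2(4N\Lambda)}\ \le\ \varepsilon^*(\mathcal T)\ \le\ \frac{10^4\,GD\log_2^2(2\Lambda)}{\Lambda}.$$

*A single online algorithm attains the upper bound, with no advance knowledge of the arrivals, the plan or the horizon.*

*Proof.* See Appendix F, which uses Lemmas 3–5. □

Thus Λ(𝒯) ≳ GD/ε is a necessary and sufficient convergence constraint, up to logarithms.

**Theorem 2.** *For all arrivals and prices, Algorithm 3 spends at most (1+δ)B. If it stops, its error is at most ε. Its stopping epoch τ satisfies*

$$\tau\ \le\ \tau^*\!\left(\frac{c_0\,\delta\,\varepsilon}{\log_2^5\big(8NGD/(\delta\varepsilon)\big)},\ B\right)$$

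*for a universal constant c₀ > 0.*

*Proof.* See Appendix G. □

The guarantee does not depend on the range of the prices.

**Theorem 3.** *Suppose instead that the losses are convex and L₀-smooth on ℝᵈ, that E‖∇f(x\*;ξ)‖² ≤ σ², and that the oracle returns values and gradients. An online algorithm with two gradient calls per sample achieves, for every plan with Λ ≥ 1, the error*

$$O\!\left(\frac{L_0D^2\log^4(2\Lambda)}{\Lambda^2}+\frac{\sigma D\log^2(2\Lambda)}{\Lambda}\right).$$

*Every protocol has worst-case error Ω(L₀D²/(Λ² log²(4NΛ))), even when σ = 0.*

*Proof.* See Appendix H. □

## V. Case Studies

**Regular Streams:** Suppose every device receives n samples in each of R rounds. Then

$$\Lambda=\min\{R\sqrt n,\ \sqrt{NnR}\}.$$

Using only local pieces, or one pooled piece, gives the upper bound. Equal weights in Lemma 1 give the lower bound. The minimax error is therefore Θ̃(GD/(R√n) + GD/√(NnR)). Up to logarithms, N aggregations are necessary and sufficient to match centralized learning.

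**Bursty Streams:** In the example of Section II-A, use a local piece for each crowded epoch and a pooled piece for each quiet run. This gives Λ ≤ R + R². Weight 1/R on each quiet epoch is feasible in Lemma 1, so Λ ≥ R². If the crowded epochs come first, one pooled piece covers all quiet epochs, and Λ ≤ R + R^{3/2}.

**Load Caps:** Suppose every epoch ends with an aggregation, and device i may make only ρ_{it} ≥ 2 oracle calls in epoch t. It can then touch at most min{n_{it}, ρ_{it}} of its i.i.d. samples, while our algorithm can process min{n_{it}, ⌊ρ_{it}/2⌋} of them. The two resulting capacities differ by a factor of at most √3. Theorem 1 therefore also gives the minimax error under arbitrary load caps, when proximal calls are available.

## VI. Related Works

We group earlier work into three categories.

**Learning from Streams:** STRSAGA [2] and continual finite-sum minimization [21] maintain a model on a single machine. Federated formulations study online control [1], sample weighting [3], and data admission [4]. They do not characterize the best loss attainable for a given sequence of arrivals and aggregations.

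**Limits of Distributed Optimization:** The closest framework is the graph oracle model of Woodworth et al. [5], whose proximal lower bound has order GD/depth + GD/√size. For regular rounds, [6] settles the smooth case with a generic stochastic gradient oracle, and [7] studies interpolation, including sample reuse. Variance reduction with stored data appears in [9], [10]. Tyurin [8] obtains tight bounds under arbitrary worker speeds when communication is free. To our knowledge, a characterization for every arrival and aggregation pattern is new.

**Techniques:** Our base step is the accelerated step of [13], combined with the control variate of [14]. Nested and tree-structured gradient estimators appear in [15], [16]. Step (2) is related to Katyusha's negative momentum [17] and to Lookahead and its nested form [18], [19]. The lower bound builds on split chains [9], [12] and on parallel, randomly rotated chains with dead zones [11]. Lemma 1(i) is a discrete analogue of Frostman's lemma. The new ingredients are the capacity (1), the all-scale inequality of Lemma 2, the scheduling bound of Lemma 4, and chains whose links are as rare as an optimal cover dictates.

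## VII. Conclusion

One covering quantity determines, up to logarithms, what federated devices can learn from an arbitrary stream. One online algorithm attains this limit, and a budget-aware version competes with clairvoyant plans under arbitrary prices.

The results concern i.i.d. samples that are accessed through an oracle and dropped after each aggregation. The logarithmic gaps remain open, as do tight pattern-wise rates with persistent buffers and for smooth losses with σ > 0.

## Appendix

### A. Proof of Lemma 1

(i) Costs do not increase when a piece shrinks. Removing redundant pieces and trimming overlaps therefore turns a cover into a partition. The covering matrix has consecutive ones in each column, so it is totally unimodular [22]. The linear relaxation thus has an integral optimum, and its dual is the stated maximum.

(ii) Take optimal covers for 𝒯 and 𝒯′. Their pooled pieces are also pooled pieces for 𝒯 ∪ 𝒯′. Replace each local piece ending at epoch t by the round of 𝒯 ∪ 𝒯′ ending at t, which is a subset of it. Every round of the union ends at an epoch of 𝒯 or of 𝒯′, and hence is covered. □

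### B. Proof of Lemma 2

Each φ(·;ξ) is convex and L-smooth. The standard inequality for such functions [20, Lemma 3.5], averaged over ξ, gives

$$\mathcal B(x,y):=\Psi(x)-\Psi(y)-\langle\nabla\Psi(y),x-y\rangle\ \ge\ \frac{V(x,y)}{2L}. \tag{3}$$

Write U = U_Ψ and γ = β/2 ≤ 1/20, so that b_k = 4ᵏ/γ². We use induction on k.

**Base case.** Put Δ = z′ − z and ζ = ĝ − ∇Ψ(y). Then Eζ = 0 and E‖ζ‖² ≤ V(x,y). Since x′ − y = αΔ/A′ and A′ ≥ 4Lα², smoothness gives

$$A'\Psi(x')\le A'\Psi(y)+\alpha\langle\nabla\Psi(y),\Delta\rangle+\tfrac18\|\Delta\|^2 .$$

Convexity, (3), and the identity A(y−x) = α(z−y) give

$$A'\Psi(y)\le A\Psi(x)+\alpha\Psi(x^*)+\alpha\langle\nabla\Psi(y),z-x^*\rangle-2\alpha^2V(x,y).$$

The projection step satisfies

$$\tfrac12\|z'-x^*\|^2\le\tfrac12\|z-x^*\|^2-\alpha\langle\hat g,z'-x^*\rangle-\tfrac12\|\Delta\|^2 .$$

Adding the three inequalities yields

$$U(S')\le U(S)-\alpha\langle\zeta,z'-x^*\rangle-\tfrac38\|\Delta\|^2-2\alpha^2V(x,y). \tag{4}$$

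We have E⟨ζ, z−x\*⟩ = 0 and −α⟨ζ,Δ⟩ ≤ α²‖ζ‖² + ‖Δ‖²/4. Therefore

$$E\,U(S')\le U(S)-\tfrac18E\|\Delta\|^2-\alpha^2V(x,y).$$

Moreover, z̄ = z′ and

$$V(x,x')\le 2V(x,y)+2L^2\|x'-y\|^2\le 2V(x,y)+\frac{\|\Delta\|^2}{8\alpha^2}.$$

Thus Γ ≤ (5/2)‖Δ‖² + 8α²V(x,y), and the claim follows from γ ≤ 1/20.

**Inductive step.** Let Γ₁, z̄₁ and Γ₂, z̄₂ belong to the two recursive calls, and let a = a_{k−1} ≤ 2^{k−1}α. The hypothesis for the first call gives

$$E[U(S_1)+\gamma\Gamma_1]\le U(S). \tag{5}$$

Put ζ = g₁ − ∇Ψ(x₁). Given S₁, it has mean zero and second moment at most V(x,x₁)/b_k. Condition on S₁ and ζ, and apply the hypothesis to the second call with the function Ψ + ⟨ζ,·⟩. Since A₂x₂ − A₁x₁ = a z̄₂, we obtain

$$E[U(S_2)+\gamma\Gamma_2]\le E\big[U(S_1)-a\langle\zeta,\bar z_2-x^*\rangle\big]. \tag{6}$$

Here E⟨ζ, z₁−x\*⟩ = 0. For the remaining part,

$$-a\langle\zeta,\bar z_2-z_1\rangle\le\frac\gamma8\Gamma_2+\frac{2a^2}\gamma\|\zeta\|^2,$$

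$$\frac{2a^2}\gamma E\|\zeta\|^2\le\frac{\gamma\alpha^2}2E\,V(x,x_1)\le\frac\gamma8E\,\Gamma_1 .$$

Combining these bounds with (5) and (6) gives

$$E\Big[U(S_2)+\tfrac{7\gamma}8(\Gamma_1+\Gamma_2)\Big]\le U(S). \tag{7}$$

Next, (2) implies the identity

$$\beta U(S)+(1-\beta)U(S_2)-U(S')=\beta A\,\mathcal B(x,x')+(1-\beta)A_2\,\mathcal B(x_2,x')+\tfrac{\beta(1-\beta)}2\|z_2-z\|^2 .$$

By (3) and z′ − z = (1−β)(z₂−z), the right side is at least γ(4α²V(x,x′) + ‖z′−z‖²). This accounts for two of the three terms of Γ.

For the third term, (2) gives z̄ = (z̄₁+z̄₂)/2. Hence

$$\|\bar z-z\|^2=\tfrac14\big\|(\bar z_1-z)+(z_1-z)+(\bar z_2-z_1)\big\|^2\le\tfrac34(\Gamma_1+\Gamma_2).$$

Since 3/4 ≤ 7(1−β)/8, it follows that

$$U(S')+\gamma\Gamma\le\beta U(S)+(1-\beta)\Big[U(S_2)+\tfrac{7\gamma}8(\Gamma_1+\Gamma_2)\Big].$$

Taking expectations and applying (7) completes the induction. □

### C. Proof of Lemma 3

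**Weight.** Stage j has one Grad job of size bⱼ and 2ʲ jobs of size 1. For each 1 ≤ k ≤ j, it also has 2^{j−k} jobs of size b_k. Its weight is 2ʲ(20K + 1 + 20Kj) ≤ 41K²2ʲ. Summing over j gives at most 82K²2ᴷ.

**Error.** Let x ∈ X have proximal point y. Strong convexity of the proximal problem gives L‖x−y‖² ≤ f(x;ξ) − f(y;ξ) ≤ G‖x−y‖. So ‖∇φ‖ ≤ G on X. The Lipschitz property also gives f − G²/(2L) ≤ φ ≤ f on X.

Stage j increases A by an amount a with 0.9·4ʲ/(16L) ≤ a ≤ 4ʲ/(16L). By induction, it starts with A ≥ 4ʲ/(64L) = 4Lα². The final value of A is at least 4ᴷ/(16L).

Let ζ be the error of the stage's Grad job. Lemma 2 with Ψ = Φ + ⟨ζ,·⟩ gives

$$E\,U_\Phi(S')\le E\big[U_\Phi(S)-a\langle\zeta,\bar z-x^*\rangle-\gamma\|\bar z-z\|^2\big]. \tag{8}$$

Use E⟨ζ, z−x\*⟩ = 0 and complete the square in z̄ − z. The increase is then at most a²E‖ζ‖²/(4γ), so

$$E\,U_\Phi(S')\le E\,U_\Phi(S)+\frac{\gamma4^j}{1024L^2}\,E\|\nabla\varphi(x;\xi)\|^2 . \tag{9}$$

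The initial potential is at most GD/(16L) + D²/2. Sum (9), divide by the final A, and add the smoothing error. The error is at most

$$\frac{GD}{4^K}+\frac{8LD^2}{4^K}+\frac{G^2}{960L}+\frac{G^2}{2L}\ \le\ \frac{4.51\,GD}{2^K}.$$

**Subgradient calls.** Suppose each ∇φ is computed to within η. Each ζ then gains an additive term of norm at most 2η. In (4), (6) and (8), this term is paired with a difference of two points of X. It therefore costs at most 4ηD times the coefficient α or a.

By induction, Lemma 2 holds with the extra term 4ηD(k+1)a_k. The increments of the stages sum to less than the final A, so the error grows by at most 4ηD(K+2).

On an L-strongly convex, G′-Lipschitz problem, ρ projected subgradient steps reach objective error 2G′²/(L(ρ+1)) [20, Theorem 3.9]. Apply this to the proximal problem on X ∩ {y : ‖y−x‖ ≤ G/L}, where G′ = 2G. Strong convexity then gives η ≤ 4G/√ρ. With ρ = 4^{K+6}(K+2)², the extra error is at most GD/2^{K+2}. □

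### D. Proof of Lemma 4

(i) Volumes and admissibility alone determine which samples feed each adopted job. These sample sets are disjoint and have at least the required sizes.

(ii) Consider a phase that completes jobs j,…,j′ and leaves the learner unfinished. No device has completed job j′+1 on its own, so c < sⱼ + ⋯ + s_{j′+1}. Thus

$$\theta\le\sqrt c<\sqrt{s_j}+\dots+\sqrt{s_{j'+1}} .$$

Each job appears on the right for at most two phases. Summing over all such phases gives

$$\sum\sqrt c\le 2W, \tag{10}$$

which proves (ii).

(iii) Stop the process after epoch max 𝒯. There are some completed phases, which satisfy (10), and possibly one open phase. Call a round of 𝒯 *crossing* if the scheduler aggregates in one of its epochs. We construct a cover.

The non-crossing rounds inside one phase are consecutive. The last of them ends at an admissible epoch at which the scheduler did not aggregate. At that moment, one of two conditions held, where j is the first job of the phase.

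- If m < sⱼ, cover these rounds by one pooled piece, of cost below √sⱼ. Different phases have different first jobs, so such pieces cost at most W in total.
- Otherwise c < θ². Cover each of these rounds by a local piece, of cost below θ.

Cover each crossing round by a local piece. Its cost is at most the sum of √c over the phases it meets. A completed phase meets at most two crossing rounds, so completed phases contribute at most 4W by (10).

The open phase meets at most one crossing round. It ends at an admissible epoch without an aggregation, so its √c is below W or below θ.

Each round is charged at most one term bounded by θ. The total cost is therefore at most 6W + θ|𝒯|. If θ ≤ 1, then c < θ² forces c = 0, and those terms vanish. □

### E. Proof of Lemma 5

If Λ = 0, give the protocol one free sample. It thus suffices to treat λ = Λ ≥ 1.

**Agents.** Take an optimal partition and ignore the pieces without samples. Let the remaining pieces, in time order, have costs √μ₁,…,√μ_P. Each μ_a is a positive integer, so P ≤ Λ.

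A pooled piece has one *agent*, namely the entire network during that piece. A local piece has N agents, one for each device. An agent of piece a holds at most μ_a samples. Its queries depend only on the protocol's coins, the answers given in earlier pieces, and its own earlier answers.

**The instance.** Let ℓ = ⌈log₂(2NP)⌉ and J = Pℓ. Piece a owns the *layers* j with (a−1)ℓ < j ≤ aℓ, and for these we put qⱼ = √(2μ_a). Let q_{J+1} = 0, and let M be a common multiple of the integers q₁²,…,q_J². Define

$$Q=\sum_jq_j=\sqrt2\,\ell\Lambda,\qquad \varrho_j^2=\frac{D^2(q_j+q_{j+1})}{2MQ},\qquad \kappa=\frac{GD}{2MQ}.$$

Draw a uniformly random orthonormal family v_{ej} in ℝᵈ, indexed by *chains* e ≤ M and layers j ≤ J. Put u_{e0} = 1 and u_{ej}(x) = ⟨v_{ej},x⟩/ϱⱼ. Define the *links*

$$\psi_{ej}(x)=\Big[u_{e,j-1}(x)-u_{ej}(x)-\frac1{2J}\Big]^+ .$$

A sample is ξ = (ξ₁,…,ξ_J). The ξⱼ are independent uniform subsets of {1,…,M} of sizes M/qⱼ². Set

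$$f(x;\xi)=\kappa\sum_jq_j^2\sum_{e\in\xi_j}\psi_{ej}(x),\qquad\text{so that}\qquad F=\kappa\sum_{e,j}\psi_{ej}.$$

The losses are convex and nonnegative. They all vanish at x\* = Σ_{e,j} ϱⱼv_{ej}, whose norm is at most D.

A link of layer j contributes to a subgradient only along v_{e,j−1} and v_{ej}. Both corresponding values of ϱ² are at least D²qⱼ/(2MQ). The two contributions along any one vector have opposite signs. Hence the squared norm of a subgradient is at most

$$\sum_j\frac M{q_j^2}\cdot2\kappa^2q_j^4\cdot\frac{2MQ}{D^2q_j}=\frac{4\kappa^2M^2Q^2}{D^2}=G^2 .$$

**Good chains.** Call chain e *good* if, for every agent, some layer j of its piece has e ∉ ξⱼ for all of that agent's samples.

An agent of piece a holds a given link of that piece with probability at most μ_a/qⱼ² = 1/2. These events are independent across layers. A chain therefore fails to be good with probability at most NP2^{−ℓ} ≤ 1/2. The expected number of good chains is at least M/2.

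**An ideal run.** Condition on all sets ξⱼ and all coins. For a given agent and a good chain e, let j(e) be the first layer of the agent's piece at which it lacks the link. Call the vectors v_{ej} with j ≥ j(e) *hidden* from this agent.

In the ideal run, the agent's queries are answered after deleting the links ψ_{ej} with j > j(e) from its losses. The link at j(e) is absent anyway, so these truncated losses involve no hidden vector.

A vector hidden from an agent is also hidden from all agents of earlier pieces. Consequently, every point y ∈ X returned to an agent in the ideal run is a function of the vectors not hidden from it. Likewise, the output does not depend on the vectors v_{eJ} of good chains, which are hidden from everyone.

Given the non-hidden vectors, each hidden vector is uniform on the unit sphere of a subspace of dimension at least d − MJ. The spherical cap bound gives

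$$\Pr\Big[|u_{ej}(y)|\ge\frac1{4J}\Big]\le2\exp\Big(-\frac{(d-MJ)\varrho_j^2}{32J^2D^2}\Big).$$

There are only polynomially many calls in d. For large d, the following event thus has probability at least 3/4: every returned point has |u_{ej}| < 1/(4J) for all vectors hidden from its agent, and the output has |u_{eJ}| < 1/(4J) for all good e.

**The real run.** On this event, every deleted link vanishes in a neighborhood of each returned point y. The true and truncated losses agree in that neighborhood. By convexity, y also solves the true proximal problem, with the same value and subdifferential. By induction over the calls, the real and ideal runs coincide.

For each good chain, telescoping gives

$$\sum_j\psi_{ej}(\hat x)\ge1-u_{eJ}(\hat x)-\tfrac12\ge\tfrac14 .$$

Therefore

$$E\,F(\hat x)\ge\frac34\cdot\frac M2\cdot\frac\kappa4=\frac{3GD}{64\sqrt2\,\ell\Lambda}\ge\frac{GD}{32\Lambda\log_2(4N\Lambda)} .$$

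Some fixed orthonormal family attains at least this average. □

### F. Proof of Theorem 1

The lower bound is Lemma 5.

For the upper bound, concatenate the runs of Algorithm 1 for K = 1, 2, …. Execute them by Algorithm 2 with θ = 0, admitting the epochs of 𝒯. Output the result of the last completed run, or 0 if there is none.

The first K runs have total weight at most 164K²2ᴷ. By Lemma 4(iii), they are complete whenever Λ ≥ 1000K²2ᴷ. Take the largest such K ≥ 1. Then 2⁻ᴷ < 2000(K+1)²/Λ and K + 1 ≤ log₂(2Λ), so Lemma 3 gives the bound.

If no such K exists, then Λ < 2000. Every point of X has error at most 2GD, which is within the bound. □

### G. Proof of Theorem 2

**Error.** Which copy finishes first depends only on volumes and prices. Lemma 3 and Lemma 4(i) therefore bound the error by ε.

**Cost.** By Lemma 4(ii), the aggregations that leave copy h unfinished cost at most (2W/θ_h)B2⁻ʰ = δB/(H+1). The one final aggregation costs at most B. The total is at most (1+δ)B.

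**Stopping time.** Let 𝒯 be any plan of cost at most B that ends before epoch τ. For h < H, let 𝒯_h consist of its epochs with B2^{−h−1} < r_t ≤ B2⁻ʰ. Let 𝒯_H consist of the remaining epochs.

Each 𝒯_h is admissible for copy h. Also |𝒯_h| < 2^{h+1} for h < H, and θ_H ≤ 1. Lemma 1(ii) and Lemma 4(iii) give

$$\Lambda(\mathcal T)\le\sum_{h=0}^H\Lambda(\mathcal T_h)\le(H+1)\Big(6W+\frac{4W(H+1)}\delta\Big)\le\frac{10W(H+1)^2}\delta=:\lambda .$$

Write ℒ = log₂(8NGD/(δε)). Then W = O(ℒ²GD/ε), H = O(ℒ), and log₂(4Nλ) = O(ℒ). Lemma 5 yields ε\*(𝒯) > c₀δε/ℒ⁵ for a small universal c₀. So no plan ending before τ is feasible at that accuracy. The argument also applies when τ = ∞. □

### H. Proof of Theorem 3

**Upper bound.** Run Algorithm 1 with φ = f and L = L₀ + 2ᴷσ/D. Lemma 2 and (9) are unchanged. By (3) and the optimality of x\*,

$$E_\xi\|\nabla f(x;\xi)\|^2\le2\sigma^2+4L\big(F(x)-F(x^*)\big).$$

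Stage j starts with A ≥ 4ʲ/(64L), so (9) becomes

$$E\,U_F(S')\le\Big(1+\frac\gamma4\Big)E\,U_F(S)+\frac{\gamma4^j\sigma^2}{512L^2}.$$

We have (1+γ/4)ᴷ ≤ e^{1/80} and F(0) − F(x\*) ≤ σD + L₀D²/2. Summing over the stages and dividing by the final A gives the error O(L₀D²/4ᴷ + σD/2ᴷ).

Now concatenate the runs as in Appendix F. When Λ < 2000, use the bound 2σD + 2L₀D², which holds throughout X.

**Lower bound.** Put Z = 32Λ log₂(4NΛ). Take the instances of Lemma 5 with G = L₀D/Z, and replace each loss by its envelope φ with parameter L₀.

These envelopes are convex, L₀-smooth and nonnegative. They vanish at x\*, so σ = 0. One call to the original oracle simulates a value and gradient call. Since Φ ≥ F − G²/(2L₀) on X, the worst-case error is at least

$$\frac{GD}Z-\frac{G^2}{2L_0}=\frac{L_0D^2}{2Z^2}.\qquad\square$$
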